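# Paying to give information when fees decline: an integral test for two-player exponential bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Marlats and Ménager [2011] find that two players facing exponential bandits never communicate in Markov equilibrium when the sender pays. We determine how far this result extends. In our game the players take turns at sending verifiable records of their whole past, and stop sending after a breakthrough. A record sent at date $t$ costs a nonincreasing fee $c(t)$. If $\int_0^\infty c(t)dt=\infty$, nothing is sent in any Nash equilibrium, pure or mixed. If the integral is finite and the prior exceeds the cooperative cut-off, equilibria approach the first best as the fee is scaled down and turns become frequent. With a constant fee $c$, the same priors and frequent turns, the smallest $\varepsilon$ for which an $\varepsilon$-equilibrium secures a given share of the gains from cooperation is $e^{-\Theta(1/c)}$. For pure strategies, small fees and frequent turns, we compute the limit of the best payoff as a function of the integral, except at one critical value.

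## 1 Introduction

Consider two laboratories testing the same treatment. Each would gain from reading the other's results, but a report is costly to prepare and teaches its author nothing. The only reason to send one is to be sent another. Since the supply of useful results is limited, the exchange seems bound to unravel.

Marlats and Ménager [2011] (MM hereafter) study this problem in the exponential bandit model of Keller, Rady and Cripps [2005] (KRC). Their Propositions 5 and 6 state that players who pay to give information do not communicate in any Markov equilibrium, stationary or not. The argument for the second case is a backward induction from the last date of communication. It does not say what happens if reporting becomes cheaper over time, or if players tolerate a very small loss.

In this paper we answer both questions. Two players take turns at sending their complete, verifiable record for a nonincreasing fee $c(t)$. A player who has had a breakthrough has nothing left to learn and sends nothing. For ex ante $\varepsilon$-equilibria with discount rate $r$, the relevant quantity is
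$$\int_0^{\frac1r\ln\frac1\varepsilon}c(t)\,dt ,$$
where the upper limit is infinite for exact equilibria. The integral is not discounted, so fees due in the remote future matter as much as current ones.

We first bound this integral in every $\varepsilon$-equilibrium, pure or mixed, that improves on isolation by a given amount (Proposition 1). We then compute the best pure equilibrium payoff in the limit of small fees, small $\varepsilon$ and frequent turns, for priors above the cooperative cut-off (Proposition 2). Below a critical value of the integral, it is the payoff from full cooperation down to an explicit belief. Above that value, it is the payoff of an isolated agent.

Two consequences follow for such priors and frequent turns. A fee $\theta/(1+t)$ prevents all communication for every $\theta>0$, whereas a fee $\theta/(1+t)^{1.01}$ allows almost the first best for small $\theta$. And with a constant fee, the no-communication result is overturned by a tolerance exponentially small in $1/c$, an order that cannot be improved.

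With free public observation and conclusive news, Hörner, Klein and Rady [2022] show that the best equilibrium with frequent actions stops at the single-agent cut-off. Our equilibria do strictly better. Heidhues, Rady and Strack [2015] and Renault, Solan and Vieille [2025] study public actions with private outcomes, the former with free messages. Marlats and Ménager [2021] study costly observation. The sender pays no fee in these papers.

Our construction uses ideas from the literature on gradual exchange. Pitchford and Snyder [2004] sustain investment through shrinking installments, and Martin and Schlag [2019] use installments in $\varepsilon$-equilibrium. In Rosenberg, Solan and Vieille [2013], most information is traded early and an endless sequence of later disclosures repays past costs. Our equilibria have the same shape. The closest work is that of Kamada and Rao [2020], who solve for the second-best exchange of two goods when the transaction cost follows a geometric Brownian motion. The idea that a cost able to approach zero removes the last installment is found there. Bernheim and Dasgupta [1995] tie cooperation to a summability condition on declining discount factors. Here the object traded is information, which is produced by hidden effort and is also conveyed by silence. To our knowledge, the integral test, the exponential rate and the payoff formula are new.

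Sections 2 and 3 describe the game. Section 4 gives the lower bound and Section 5 the best pure equilibrium. Section 6 draws the welfare consequences, and Section 7 discusses the assumptions.

## 2 Experimentation with exponential bandits

### 2.1 The model

Time is continuous and the discount rate is $r>0$. Player $i\in\{1,2\}$, whose opponent is $j$, gives a share $k_i(t)\in[0,1]$ of his resource to a risky arm $R$ and the rest to a safe arm $S$. The safe arm pays a flow normalized to 1. The risky arms are both good, with probability $p_0\in(0,1)$, or both bad. A bad arm pays nothing. A good arm pays lump sums at rate $\lambda k_i$, independently across players, for an expected flow $gk_i$ with $g>1$. A player's first lump sum is his *breakthrough*. We write
$$\mu=r/\lambda,\qquad a=1/(g-1),\qquad x_i(t)=\lambda\int_0^tk_i .$$

We represent a probability $p$ by the *belief* $L=(g-1)p/(1-p)$. We subtract 1 from average discounted payoffs and divide by $1-p_0$. The bad state then has weight 1 and the good state has weight $aL_0$. Using $R$ loses a flow 1 in the first and gains a weighted flow $L_0$ in the second.

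### 2.2 Benchmarks

KRC show that an isolated agent uses $R$ above $L^*=\mu/(1+\mu)$ and $S$ below. His value is $v(L)=0$ for $L\le L^*$, and
$$v(L)=L-1+(1-L^*)(L^*/L)^\mu\qquad\text{for }L\ge L^*.$$
If two players share all information and use $R$ until the belief falls to $\ell\le L_0$, each obtains
$$V_\ell=L_0-1+(1-\ell)(\ell/L_0)^{\mu/2}.$$
The function $(1-\ell)\ell^{\mu/2}$ increases up to the cooperative cut-off $L^{**}=\mu/(2+\mu)$ and decreases afterwards. For $L_0>L^{**}$, the first best is $V_{L^{**}}$.

## 3 Paying to give information

Actions and outcomes are private. Fix $h>0$. Player 1 may send a *report* at odd multiples of $h$, and player 2 at positive even multiples. A report truthfully displays all of the sender's past actions and outcomes. It costs him $c(t)$, where $c:[0,\infty)\to[0,\infty)$ is nonincreasing.

After a breakthrough it is dominant to use $R$ forever and never report. We make this behavior part of the rules. A strategy is therefore a *plan* of allocations and reports, followed until a breakthrough. The plan is a measurable function of the public history of reports and, if the strategy is mixed, of a private random seed. Seeds are independent.

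Let $P$ be the law of play when the arm is bad. Let $P_j$ be its law when $j$'s arm is good but $i$ never has a breakthrough. The expectations are $E$ and $E_j$. With $k_i$ and $x_i$ denoting planned quantities, player $i$'s payoff is
$$U_i=\int_0^\infty re^{-rt}\Big(L_0-L_0E_j\big[e^{-x_i}(1-k_i)\big]-E[k_i]\Big)dt-E\sum e^{-rt}c(t)-aL_0E_j\sum e^{-rt-x_i(t)}c(t),\tag{1}$$
where the sums run over his reports.

A profile is an *$\varepsilon$-equilibrium* if no deviation raises $U_i$ by more than $\varepsilon$. Nash equilibrium is the case $\varepsilon=0$. Never reporting and acting as an isolated agent is always a Nash equilibrium.

Let $y_i(t)$ be the value of $x_i$ at $i$'s last report up to $t$, or 0 if there is none. Let $D(y)=\max\{0,\frac1r\ln\frac1y\}$ be the date at which the discount factor reaches $y$, with $D(0)=\infty$.

## 4 A lower bound for all equilibria

**Proposition 1 (Lower bound).** *Take any prior and any $h>0$. If some player earns at least $v(L_0)+G$, with $G>0$, in a pure or mixed $\varepsilon$-equilibrium, then*
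$$r\int_{D(G)}^{D(2\varepsilon)}c(t)\,dt\le 8L_0\,(1+c(0)).$$
*If $\int_0^\infty c=\infty$, then almost surely no report is sent in any Nash equilibrium.*

With mixed strategies, silence makes a player suspect a breakthrough. He may then pay for a reply that contains no new experiment. The proof uses a potential that counts this suspicion together with the experiments already reported.

**Proof of Proposition 1.** Let $z_j=e^{-y_j}$. Let $Z_j(t)$ be the density with respect to $P$ of the absolutely continuous part of $P_j$, on the information formed by $i$'s seed and the public history up to $t$. As seeds are independent, $Z_j$ depends only on the public history.

To compute it, let $\sigma$ be the date of $j$'s last report, or 0. Draw $j$'s seed conditionally on the history up to $\sigma$. Let $\nu$ be the first later date at which his plan calls for a report along the observed history. He is silent until $t$ if $\nu>t$, or if he has a breakthrough before $\nu$. Hence
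$$Z_j(t)=z_j(t)\left(1+\frac{\mathbb E\big[(1-e^{-(x_j(\nu)-y_j(\sigma))})\mathbf 1_{\nu\le t}\big]}{\Pr(\nu>t)}\right).$$
Thus $Z_j\ge z_j$, with equality at date 0 and at $j$'s reports, and $Z_j$ is nondecreasing between these reports. As a likelihood ratio, $Z_j$ is a $P$-supermartingale.

Define
$$Q=Z_1+Z_2+z_1+z_2 .$$
This positive process starts at 4 and can fall only at a report.

**Lemma 1.** *Let $\tau$ be a public stopping time at which $i$ reports whenever $\tau<\infty$, and let*
$$J_i(\tau)=L_0E\int_\tau^\infty re^{-rt}\big(Z_j(\tau)-Z_j(t)\big)^+dt .$$
*Then $E[c(\tau)e^{-r\tau}]\le\varepsilon+J_i(\tau)$. Moreover $U_i\le v(L_0)+J_i(0)$.*

*Proof.* Set $\tau=\infty$ if it has not occurred before the history enters the singular part of $P_j$. This changes nothing under $P$. Only one player can report at a given date, so $i$ knows before sending whether his report would trigger $\tau$.

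Let him deviate by withholding that report and all later ones. From then on he ignores $j$. He draws a fictitious continuation of the public history from $P$, conditionally on his seed and on the history that his report would have produced. He follows his planned allocations along it.

In the bad state, the law of his allocations is unchanged and he saves at least $E[c(\tau)e^{-r\tau}]$. In the good state, he pays no more fees than before. Put $\psi=e^{-x_i(t)}(1-k_i(t))\in[0,1]$. In (1), the deviation replaces
$$E_j[\psi\mathbf 1_{\tau\le t}]\ge E[Z_j(t)\psi\mathbf 1_{\tau\le t}]$$
by $E[Z_j(\tau)\psi\mathbf 1_{\tau\le t}]$. His loss is therefore at most $J_i(\tau)$, which proves the first claim.

Started at date 0, the same simulation is available to an isolated agent and so earns at most $v(L_0)$. This proves the second claim. □

**Lemma 2.** *If $\tau$ is as in Lemma 1, or $\tau=0$, then*
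$$J_i(\tau)\le2L_0E\int_\tau^\infty re^{-rt}\big(Q(\tau)-Q(t)\big)^+dt .$$

*Proof.* Work on $\{\tau\le t\}$. Since $Z_i(\tau)=z_i(\tau)$ and $z_1,z_2$ are nonincreasing,
$$\big(Z_j(\tau)-Z_j(t)\big)^+\le\big(Q(\tau)-Q(t)\big)^++Z_i(t)-z_i(t).$$
Both $Z_i$ and $Q-z_i$ are supermartingales. Conditionally on the history at $\tau$, this gives
$$E[Z_i(t)-z_i(t)]\le E[z_i(\tau)-z_i(t)]\le E[Q(\tau)-Q(t)].$$
Combining the two displays proves the lemma. □

For $\alpha\in[0,4]$, let $\tau_\alpha$ be the first report date at which $Q\le\alpha$. Put
$$A(\alpha)=E[e^{-r\tau_\alpha}],\qquad Y(\alpha)=2\varepsilon+2L_0\int_0^\alpha A .$$
As $Q$ falls only at reports, $(\alpha-Q(t))^+\le\int_0^\alpha\mathbf 1\{\tau_{\alpha'}\le t\}\,d\alpha'$. Apply the lemmas to each player, with the stopping time equal to $\tau_\alpha$ when he is the sender and to $\infty$ otherwise. Adding the two inequalities gives
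$$E[c(\tau_\alpha)e^{-r\tau_\alpha}]\le Y(\alpha).\tag{2}$$
Applying the lemmas at date 0 gives $G\le Y(4)$.

The remaining step is that of Osgood's uniqueness criterion for differential equations. Suppose $0<Y(\alpha)<1$ and let $T=D(Y(\alpha))$. Splitting according to whether $\tau_\alpha\le T$ and using (2),
$$c(T)A(\alpha)\le Y(\alpha)+c(T)e^{-rT}\le(1+c(0))\,Y(\alpha).$$
Since $Y'=2L_0A$ almost everywhere, a change of variables yields
$$r\int_{D(Y(4))}^{D(2\varepsilon)}c=\int_{\{0<Y<1\}}c(D(Y))\frac{Y'}{Y}\,d\alpha\le8L_0(1+c(0)).$$
As $D(G)\ge D(Y(4))$, the first claim follows.

Now let $\varepsilon=0$ and $\int_0^\infty c=\infty$. The last display forces $Y(4)=0$. Also $c>0$ everywhere, so (2) gives $\tau_4=\infty$ almost surely under $P$. Suppose reports had positive $P$-probability, and take the earliest date at which they do. Before that date $Z_1=Z_2=1$, so a report at that date has $Q\le4$, a contradiction. Thus plans almost surely call for no report along the silent history, and none is sent in the good state either. ∎

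## 5 The best pure equilibrium

### 5.1 Payoffs along a path

A pure profile determines a path of allocations and reports in the bad state. A missing report reveals a breakthrough. Along the path, player $i$'s belief and the *reported belief* are
$$L_i=L_0e^{-x_i-y_j},\qquad \Lambda=L_0e^{-y_1-y_2}\ge L_i .$$

Let $w(L)=L-v(L)$. This function equals $L$ below $L^*$, is less than 1, and has a Lipschitz derivative with values in $(0,1]$. Let
$$\rho(L)=\big(\mu/L-1-\mu\big)^+ .$$
Then $\rho(L^{**})=1$, $\rho(L^*)=0$, and $L\rho(L)$ is nonincreasing. Player $i$'s payoff has three components:

- the *value* of a report received at $t$, namely $\pi_t=w(L_i(t-))-w(L_i(t))$;
- the *weighted fee* for a report sent at $t$, namely $f_t=c(t)(1+aL_i(t))$;
- the *flow loss* from not acting as an isolated agent, namely $\beta_i=r(1-k_i)v(L_i)+\lambda k_iL_i\rho(L_i)\ge0$.

**Lemma 3.** *In a pure profile, $U_i\le\hat U_i$, where*
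$$\hat U_i=L_0-1+\int_0^\infty re^{-rt}(1-k_i)(1-L_i)\,dt-\sum_{\rm sent}e^{-rt}f_t .\tag{3}$$
*Equality holds if $i$ uses $R$ forever and stops reporting once $j$ misses a report. Moreover,*
$$\hat U_i=v(L_0)+\sum_{\rm received}e^{-rt}\pi_t-\sum_{\rm sent}e^{-rt}f_t-\int_0^\infty e^{-rt}\beta_i\,dt.\tag{4}$$

*Proof.* In the good state, $i$ has seen neither a breakthrough nor a missing report by $t$ with probability $L_i(t)/L_0$. Otherwise he can do no better than use $R$ and pay nothing. This gives (3) and the equality case.

The function $e^{-rt}(L_0-w(L_i(t)))$ goes from $v(L_0)$ to 0, and jumps by $e^{-rt}\pi_t$ at received reports. Therefore
$$0=v(L_0)+\sum e^{-rt}\pi_t+\int_0^\infty e^{-rt}\big[\lambda k_iL_iw'(L_i)-r(L_0-w(L_i))\big]dt .$$
Adding this to (3) gives (4), with $r(v(L_i)+k_i(1-L_i))-\lambda k_iL_iw'(L_i)$ in place of $\beta_i$. The two expressions agree, because $w'=1$ below $L^*$ and $\lambda Lw'=r(1-L+v)$ above. □

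### 5.2 Equilibria

Below $L^*$, a small experiment that lowers the belief by $d$ costs its author about $\rho d$ and is worth $d$ to the receiver. If it is repaid by a similar report after a delay with discount factor $\delta$, the author needs $\rho d+f\le\delta d$. One unit of belief then keeps the exchange alive for a time $(\delta-\rho)\ln(1/\delta)/(rf)$. This suggests defining
$$m(\rho)=\max_{0<\delta\le1}(\delta-\rho)\ln\frac1\delta,\qquad \Psi(\ell)=\frac1r\int_0^{\min\{\ell,L^*\}}\frac{m(\rho(L))}{1+aL}\,dL .$$
The function $m$ is continuous, positive on $[0,1)$ and zero on $[1,\infty)$. So $\Psi$ vanishes up to $L^{**}$ and increases strictly on $[L^{**},L^*]$.

Let $\bar L=\min\{L_0,L^*\}$ and $C^*=\Psi(\bar L)$. For $0\le C<C^*$, let $\ell(C)\in[L^{**},\bar L)$ solve $\Psi(\ell)=C$.

**Proposition 2 (Best pure equilibrium).** *Fix $L_0>L^{**}$. Consider a sequence of fee schedules $c$, periods $h$ and tolerances $\varepsilon\ge0$ along which*
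$$c(0)\to0,\qquad h\to0,\qquad\varepsilon\to0,\qquad\int_0^{D(\varepsilon)}c(t)\,dt\to C\in[0,\infty].$$
*The supremum of $(U_1+U_2)/2$ over pure $\varepsilon$-equilibria converges to*

- *$V_{\ell(C)}$ if $C<C^*$;*
- *$v(L_0)$ if $C>C^*$.*

*When $\varepsilon=0$, the limit is approached by perfect Bayesian equilibria.*

**Proof of Proposition 2.** Write $D=D(\varepsilon)$, and write $o(1)$ for terms that vanish along the sequence. We may assume $c(0)\le1$ and $\varepsilon\le1$. We first construct equilibria, then show that none does better.

#### Part I. Construction

Let $C<C^*$ and fix $\ell\in(\ell(C),\bar L)$. We build an exact equilibrium for the fee $\tilde c=c\,\mathbf 1_{[0,D]}$ and return to $c$ at the end.

Since $\Psi(\ell)>C$, a Riemann sum provides beliefs $\ell=\ell_0>\ell_1>\dots>\ell_K>L^{**}$ and numbers $\rho(\ell_\kappa)<\rho_\kappa<\delta_\kappa<1$ such that
$$\sum_{\kappa=1}^K\frac{\gamma_\kappa(\delta_\kappa-\rho_\kappa)(\ell_{\kappa-1}-\ell_\kappa)}{\varphi_\kappa}>C,\qquad\text{where }\gamma_\kappa=\frac1r\ln\frac1{\delta_\kappa},\quad\varphi_\kappa=1+a\ell_{\kappa-1}.\tag{5}$$
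Call $(\ell_\kappa,\ell_{\kappa-1}]$ band $\kappa$. We next fix a small $\Delta>0$, and then go far enough along the sequence. Constants in $O(\cdot)$ do not depend on $\Delta$ or on the position in the sequence. Let $[y]$ denote the largest odd multiple of $h$ not exceeding $y$.

*The schedule.* The players report alternately at dates $t_1<t_2<\cdots$, and we set $t_{-1}=t_0=0$. Report $n$ lowers the reported belief from $\Lambda_{n-1}$ to $\Lambda_n$. Put $d_n=\Lambda_{n-1}-\Lambda_n$ and $\xi_n=\ln(\Lambda_{n-1}/\Lambda_n)$. Between $t_{n-2}$ and $t_n$, its sender uses $R$ during the last $\xi_n/\lambda$ units of time and $S$ before.

In the first phase, $t_n=n[\Delta]$ and the sender uses $R$ throughout $[t_{n-2},t_n]$. This phase ends at the first $N$ with $\Lambda_N\le\ell$. For small $\Delta$ we have $N\ge3$, $\Lambda_{N-2}\le L^*$ and $d_N\le2\lambda\Delta$.

In the second phase, if $n\ge N$ and $\Lambda_n$ is in band $\kappa$, set
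$$t_{n+1}=t_n+[\gamma_\kappa],\qquad\delta_\kappa d_{n+1}=\rho_\kappa d_n+\varphi_\kappa\tilde c(t_n).\tag{6}$$
Since $\rho_\kappa<\delta_\kappa$ and $c(0)\to0$, induction gives $0<d_n\le2\lambda\Delta$ for $n\ge N$. Hence no band is skipped. Also $\xi_{n+1}=O(\Delta)$, so the experiment for report $n+1$ starts after $t_n$.

*The belief never leaves the bands.* Suppose it does. For a given band $\kappa$, let $n',\dots,n''$ be the indices for which $\Lambda_n$ lies in it. Then $\sum_{n=n'}^{n''}d_{n+1}\ge\ell_{\kappa-1}-\ell_\kappa-2\lambda\Delta$. Summing (6) and using that $\tilde c$ is nonincreasing,
$$(\delta_\kappa-\rho_\kappa)\sum_{n=n'}^{n''}d_{n+1}\le2\lambda\Delta+\varphi_\kappa\Big(c(0)+\frac1{[\gamma_\kappa]}\int_{t_{n'}}^{t_{n''}}\tilde c\Big).$$
Adding over the bands shows that $\int_0^Dc$ is at least the sum in (5), up to $O(\Delta)+o(1)$. This contradicts $\int_0^Dc\to C$. The schedule is therefore defined for all $n$.

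*Strategies.* The agreement holds as long as the public history is the scheduled one. While it holds, a player who has conformed follows the schedule. Once it fails, nobody reports again and each acts as an isolated agent at his own belief. A missing scheduled report is read as a breakthrough, and any record shown is processed by Bayes' rule.

A player who has secretly departed from his allocations can no longer show the scheduled record. He never reports, and he experiments optimally given that at most one more report will arrive. Such an optimum exists because the paths $x_i$ form a compact set on which his payoff is continuous.

These continuations are sequentially rational. Histories on the schedule have positive probability, so it remains only to rule out deviations ex ante.

*Incentives.* Let $\pi_n$ and $f_n$ be the value and the weighted fee of report $n$. Let
$$b_n=\int_{t_{n-2}}^{t_n}e^{r(t_n-t)}\beta_i\,dt$$
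be its sender's loss from producing it. Suppose he first deviates after report $n-2$ and no later than $t_n$. He then receives at most report $n-1$. Let $\pi'_{n-1}$ be the largest value he can give that report by changing his allocations, with $\pi_0=\pi'_0=0$. By (4), it suffices to show that, for all $n$,
$$e^{-r(t_{n+1}-t_n)}\pi_{n+1}\ge f_n+b_n+e^{r(t_n-t_{n-1})}(\pi'_{n-1}-\pi_{n-1}).\tag{7}$$
Indeed, (7) at $n$ covers the gain from the deviation, and (7) at $n+2,n+4,\dots$ shows that the later exchanges he forgoes have nonnegative value.

For $n\le N$, the last term of (7) is $O(\Delta^2)$, because $w'$ is Lipschitz and he can move his belief by only $O(\Delta)$. For $n>N$ it is zero. He is not scheduled to experiment before $t_{n-1}$, and below $L^*$ experimenting only lowers the value of a report.

For $n<N$, we have $f_n=o(1)$ and
$$\pi_{n+1}=2\lambda[\Delta]\Lambda_nw'(\Lambda_n)+O(\Delta^2),\qquad b_n\le2\lambda[\Delta]\Lambda_n\rho(\Lambda_n)+O(\Delta^2).$$
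The function $w'-\rho$ is bounded away from zero on $[\ell,L_0]$, so (7) holds.

For $n\ge N$ with $\Lambda_n$ in band $\kappa$, the sender's belief stays in $[\Lambda_n,L^*]$ between $t_{n-2}$ and $t_n$. Since $\Lambda_n\xi_n\le d_n$,
$$b_n\le e^{\mu\xi_n}\rho(\Lambda_n)\Lambda_n\xi_n\le\big(\rho(\ell_\kappa)+O(\Delta)\big)d_n .$$
The $O(\Delta^2)$ term at $n=N$ is $O(\Delta)d_N$. So the right side of (7) is at most $\varphi_\kappa\tilde c(t_n)+\rho_\kappa d_n$. The left side is at least $\delta_\kappa d_{n+1}$, because $\pi_{n+1}=d_{n+1}$. By (6), inequality (7) holds. The profile is thus a perfect Bayesian equilibrium for $\tilde c$.

*Return to $c$.* Restoring the fees after $D$ makes no deviation pay more. Reports are at least $\Delta/2$ apart, so it lowers equilibrium payoffs by at most
$$\varepsilon\,\frac{c(0)(1+aL_0)}{1-e^{-r\Delta/2}}\le\varepsilon .$$
The profile is therefore an $\varepsilon$-equilibrium for $c$.

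*Payoffs.* In (3), the fees are $o(1)$ and the integrand is nonnegative. After $t_N$ we have $L_i\le\ell$ and $\int_{t_N}^\infty re^{-rt}k_i\,dt=O(\Delta)$. Finally, $e^{-rt_N}=(\ell/L_0)^{\mu/2}+O(\Delta)$. Each player thus earns at least $V_\ell-O(\Delta)-o(1)$. Letting $\Delta\downarrow0$ and $\ell\downarrow\ell(C)$ completes Part I.

#### Part II. No pure equilibrium does better

Fix a pure $\varepsilon$-equilibrium. Player $i$'s continuation surplus, including the tolerance, is
$$u_i(t)=\sum_{{\rm received},\ s>t}e^{-r(s-t)}\pi_s-\sum_{{\rm sent},\ s>t}e^{-r(s-t)}f_s-\int_t^\infty e^{-r(s-t)}\beta_i\,ds+\varepsilon e^{rt}.$$
Between reports, $u_i'=ru_i+\beta_i$. The surplus jumps up by $f_t$ when $i$ sends a report, and down by $\pi_t$ when he receives one. The values he receives sum to at most $w(L_0)<1$, so $u_i\le2$ on $[0,D]$.

**Lemma 4.** *Let $F_i(t)=f_t$ if $i$ reports at $t$, and $F_i(t)=0$ otherwise. Then $u_i(t)\ge F_i(t)$. If his last report strictly before $t$ was at $t'$, and $\Lambda(t')\le\ell^+$, then*
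$$u_i(t)\ge F_i(t)+\ell^+\rho(\ell^+)\big(x_i(t)-x_i(t')\big).$$

*Proof.* The first inequality follows from (4), since $i$ may conform until $t$, send nothing from $t$ on, and then act in isolation. It implies the second when $\ell^+\ge L^*$.

Let $\ell^+<L^*$. Player $i$ may stop reporting after $t'$ and use $S$ unless $j$ misses a report in $(t',t]$. He still receives the reports scheduled in that interval. Their values are no smaller, since his belief is higher but remains below $L^*$. He incurs no flow loss. By (4),
$$e^{-rt}\big(u_i(t)-F_i(t)\big)\ge\int_{t'}^te^{-rs}\beta_i\,ds .$$
On this interval $\beta_i\ge\lambda k_i\ell^+\rho(\ell^+)$, which gives the claim. □

Define the *weight* of a time interval $I$ as $|I|=\int_{I\cap[0,D]}c$. Let
$$\omega=\frac{c(0)}r\ln\frac4{c(0)}=o(1),$$
with $\omega=0$ if $c(0)=0$.

**Lemma 5.** *The interval from a report to the other player's next report, or to $\infty$ if there is none, has weight at most $\omega$. Consequently, from any date at or after the first report, the interval until both players have reported again has weight at most $2\omega$.*

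*Proof.* Suppose $i$ reports at $t\le D$ with $c(t)>0$; otherwise the weight is zero. His surplus starts at $c(t)$ or more, and grows at rate at least $r$ until $j$ reports. It cannot exceed 2 before $D$. The weight is therefore at most $c(t)\ln(2/c(t))/r\le\omega$. □

**Lemma 6.** *Let $I$ be an interval, starting no earlier than the first report, on which $\ell^-\le\Lambda\le\ell^+$. Then*
$$|I|\le\frac{m(\rho(\ell^+))\,(\ell^+-\ell^-)}{r(1+a\ell^-)}+4\omega .$$

*Proof.* Write $\rho=\rho(\ell^+)$. By truncation we may assume that $I$ is bounded, that $I\subset[0,D]$, and that $c>0$ on $I$. Let $s_1$ be the first date by which both players have reported in $I$. If there is none, Lemma 5 suffices. Let $s_2<\dots<s_M$ be the later report dates in $I$. By Lemma 5, the parts of $I$ before $s_1$ and after $s_M$ weigh at most $3\omega$ together.

On $[s_1,s_M]$, consider the total surplus net of the cost of unreported experiments:
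$$W=\sum_{i=1}^2\big[u_i-\ell^+\rho\,(x_i-y_i)\big].$$
By Lemma 4, both summands are nonnegative and $W(s_1)\ge c(s_1)$. Also $W\le4$. Between reports, $W'\ge rW$ because $\beta_i\ge\lambda k_i\ell^+\rho$.

Take the report at $s_n$, for $n\ge2$. Let it raise $y_i$ by $\xi$ and lower $\Lambda$ by $d_n$, with value $\pi$ and weighted fee $f$. Put $B=f+\ell^+\rho\xi$. Then
$$W(s_n-)=W(s_n)+\pi-B,\qquad W(s_n)\ge B,\qquad\pi\le d_n\le\ell^+\xi ,$$
where the middle inequality is Lemma 4. Hence
$$\ln\frac{W(s_n-)}{W(s_n)}\le\ln\max\Big\{1,\frac{d_n}{f+\rho d_n}\Big\}\le\frac{m(\rho)\,d_n}{f}.\tag{8}$$
For the last step, take $\delta=\rho+f/d_n$ in the definition of $m$ when the maximum exceeds 1.

Put $c_n=c(s_n)$ and $e_1=\ln(W(s_1)/4)$. For $n\ge2$, put $e_n=\ln(W(s_n-)/4)$. From $W'\ge rW$, inequality (8) and $f\ge c_n(1+a\ell^-)$,
$$r\,\big|[s_1,s_M]\big|\le\sum_{n<M}c_n\ln\frac{W(s_{n+1}-)}{W(s_n)}\le\sum_{n<M}c_n(e_{n+1}-e_n)+\frac{m(\rho)(\ell^+-\ell^-)}{1+a\ell^-}.$$
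Every $e_n$ is nonpositive and $c_n$ is nonincreasing. Summation by parts therefore bounds the last sum by $-c_1e_1\le r\omega$. □

**Lemma 7.** *For each $\eta>0$ there is $T_\eta$, independent of $c$, $h$, $\varepsilon$ and the equilibrium, such that $L_i(T)\le L^*+\eta$ whenever $T_\eta\le T\le D$.*

*Proof.* We have $0\le u_i\le2$ on $[0,D]$ and $u_i'\ge\beta_i$, and the downward jumps of $u_i$ total less than 1. So $\int_0^T\beta_i\le3$. If $L_i(T)>L^*+\eta$, then $\beta_i\ge r(1-k_i)v(L^*+\eta)$ on $[0,T]$ and $\lambda\int_0^Tk_i\le\ln(L_0/L^*)$. These bound $\int_0^T(1-k_i)$ and $\int_0^Tk_i$, and hence $T$. □

Fix $\eta>0$ and $T\ge T_\eta$. Eventually $T\le D$. Let $L(t)=L_0e^{-x_1(t)-x_2(t)}$. If no report is sent by $T$, then (4) gives
$$U_i\le v(L_0)+e^{-rT}.\tag{9}$$

Suppose instead that a report is sent by $T$. By Lemma 7, $L(T)\le L^*+\eta$. The interval $[0,T]$ weighs $o(1)$. By Lemma 5, so does the interval from $T$ until both have reported again, and afterwards $\Lambda\le L(T)$. Divide $[0,L(T)]$ into $O(1/\eta)$ pieces of length at most $\eta$, and apply Lemma 6 to the time that $\Lambda$ spends in each. This gives
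$$\int_0^Dc\le\Psi(L(T))+\zeta(\eta)+o(1).\tag{10}$$
Here $\zeta(\eta)\to0$ as $\eta\to0$. It covers the error of the Riemann sum and the beliefs between $L^*$ and $L^*+\eta$. Both error terms are uniform over equilibria.

*Case $C>C^*$.* Since $\Psi(L(T))\le C^*$, inequality (10) eventually fails when $\eta$ is small. So (9) holds, with $T$ arbitrarily large. The silent equilibrium attains $v(L_0)$.

*Case $C<C^*$.* If $C>0$, take any $\ell\in(L^{**},\ell(C))$. For small $\eta$, inequality (10) eventually forces $L(T)\ge\ell$. If $C=0$, take $\ell=L^{**}$. In both cases the function $\Phi(L)=(1-\ell)(\ell/L)^{\mu/2}$ satisfies $\Phi(L(t))\ge1-L(t)$ on $[0,T]$, by Section 2.2. With $\bar k=(k_1+k_2)/2$,
$$\frac d{dt}\,e^{-rt}\Phi(L(t))=-re^{-rt}(1-\bar k)\,\Phi(L(t)).$$
Using (3) and $L_i\ge L$,
$$\frac{U_1+U_2}2\le L_0-1+\int_0^Tre^{-rt}(1-\bar k)\Phi(L)\,dt+e^{-rT}\le V_\ell+e^{-rT}.$$
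Since $V_\ell\ge v(L_0)$, this bound also covers (9). Letting $T\to\infty$ and $\ell\to\ell(C)$ completes the proof. ∎

## 6 Welfare results

Throughout this section, $L_0>L^{**}$.

### 6.1 Declining fees

**Proposition 3 (Integral test).** *Let $c=\theta c_0$, where $c_0$ is a fixed nonincreasing schedule.*

- *If $\int_0^\infty c_0=\infty$, then for all $\theta,h>0$ every Nash equilibrium is silent and pays $v(L_0)$.*
- *If $\int_0^\infty c_0<\infty$, there are pure perfect Bayesian equilibria whose average payoffs converge to the first best as $\theta,h\to0$.*

**Proof of Proposition 3.** The first claim follows from Proposition 1. The second is Proposition 2 with $\varepsilon=0$ and $C=0$. ∎

Between these extremes, suppose that the fee is a constant $c$ until a date $D_0$ and zero afterwards. Proposition 2 applies with $\varepsilon=0$ and $C=\lim cD_0$. Free communication at a date of order $1/c$ can thus sustain paid communication today, although its present value is exponentially smaller than a single fee.

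For every $C<C^*$, the limit payoff exceeds $V_{\bar L}$. This is the best equilibrium payoff under free public observation with frequent actions (Hörner, Klein and Rady [2022], Theorem 1). When $L_0>L^*$, the limit payoff drops discontinuously from $V_{L^*}$ to $v(L_0)$ as $C$ crosses $C^*$.

For small $C$, the limit loss relative to the first best is of exact order $C^{2/3}$. Indeed, $m(\rho)\sim(1-\rho)^2/4$ as $\rho\uparrow1$, so $\Psi(\ell)$ is of order $(\ell-L^{**})^3$, while $V_{L^{**}}-V_\ell$ is of order $(\ell-L^{**})^2$.

### 6.2 Constant fees

Fix a target $\bar V$ with $v(L_0)<\bar V<V_{L^{**}}$. Let $\ell_{\bar V}$ be the largest $\ell\le\bar L$ with $V_\ell\ge\bar V$. For a constant fee $c$, let $\varepsilon_{\rm pure}$ be the infimum of the $\varepsilon$ for which some pure $\varepsilon$-equilibrium has average payoff at least $\bar V$. Define $\varepsilon_{\rm mix}\le\varepsilon_{\rm pure}$ in the same way with mixed strategies allowed.

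**Proposition 4 (Tolerance needed for communication).** *As $c,h\to0$,*
$$c\ln\frac1{\varepsilon_{\rm pure}}\to r\Psi(\ell_{\bar V})>0,\qquad\limsup\,c\ln\frac1{\varepsilon_{\rm mix}}\le8L_0 .$$
*In particular, both thresholds are $e^{-\Theta(1/c)}$.*

**Proof of Proposition 4.** Apply Proposition 2 with $\varepsilon=e^{-rC/c}$, where $C>0$ and $C\ne C^*$. The limit payoff is above $\bar V$ if $C<\Psi(\ell_{\bar V})$, and below $\bar V$ if $C>\Psi(\ell_{\bar V})$. This proves the first claim. For the second, apply Proposition 1 with $G=\bar V-v(L_0)$. It gives $c\ln\frac1{2\varepsilon}\le8L_0(1+c)+rcD(G)$ for every $\varepsilon$-equilibrium that reaches the target. ∎

## 7 Discussion

**Cost of a report.** MM write the cost as a flow, and their backward induction charges it period by period. We have made the periods explicit, so that a flow cost $\hat c$ corresponds to a fee $\hat ch$. Our results place no restriction on the relative speeds at which $c(0)$ and $h$ vanish.

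**Timing and content of reports.** Turn-taking ensures, in Lemma 1, that a sender knows which public history his report creates. Complete records ensure that a report removes all suspicion about its sender. We make no claim about simultaneous, partial or unverifiable reports.

**Mixed strategies.** The integral test and the order $e^{-\Theta(1/c)}$ hold with mixed strategies allowed. The exact function $\Psi$ and the exponent $2/3$ are proved for pure strategies only. A random report leaves suspicion that can be used as a reward later, so mixing may do better. We leave the exact mixed value open.
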